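# The consensus string when it wins clearly: a square-root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding the most probable (consensus) string of a probabilistic finite automaton is NP-hard. The known polynomial guarantees for general automata require this string to be probable. We ask whether it is enough for it to win clearly, however small its probability. Say that an automaton with $n$ states has *margin* $R$ if one string is at least $R$ times as probable as any other. We show that the threshold is $\sqrt n$. With margin $\Omega(\sqrt n)$ the consensus string can be found in deterministic polynomial time. With margin $o(\sqrt n)$ it cannot, under the randomized exponential time hypothesis. More generally, if at most $K$ strings come within a factor $R\ge2$ of the best one, then time polynomial in the size of the automaton, in $K$ and in $R^{n/R^2}$ suffices. The exponent $n/R^2$ is optimal up to a logarithmic factor. We also bound the length of the consensus string in terms of the margin, and extend the algorithm to transducers and context-free grammars.

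*Keywords:* Probabilistic automata, consensus string, beam search, stable instances.

## 1 Introduction

An ambiguous probabilistic automaton can generate the same string along many paths, so its most probable path need not spell its most probable string. Finding the latter, the *consensus string*, was proved NP-hard by Casacuberta and de la Higuera [6] and by Lyngsø and Pedersen [17].

De la Higuera and Oncina [8] showed that a string of probability greater than $p$ can be found, if there is one, in time polynomial in $1/p$ and the size of the automaton. They also built automata whose consensus string has superpolynomial length. In [9] they obtained the consensus string itself, and bounded its length, polynomially in the inverse of its probability. These guarantees give little for long outputs, where even the best string tends to have exponentially small probability.

Several other methods explore prefixes and discard some of them. Krogh's 1-best heuristic [16] keeps one prefix per state. Dymetman [10] discards prefixes whose forward vectors are dominated in a convex sense, and Gorman and Allauzen [13] run A* on an automaton determinized on the fly. The last two methods are exact, but have no polynomial bound. For the related problem of finding the largest entry of a tensor train, there are beam searches [7] and heuristics that retain submatrices of large volume [19]. We know of no polynomial guarantee of exactness for any of these methods in terms of how clearly the best string wins.

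That is the question studied here: *by how much must the consensus string beat the other strings for it to be easy to find?* It is in the spirit of Bilu and Linial's stable instances [4]. For automata with $n$ states the answer is a factor of order $\sqrt n$. A few close competitors do no harm: the parameter $1/p$ of [8, 9] can be replaced by the number of strings within a factor $2\sqrt n$ of the best. This number is below $2\sqrt n/p$, and can be 1 when $p$ is exponentially small.

The algorithm uses two known tools. One is determinant maximization by exchanges, as in optimal design [18] and volumetric spanners [3, 14]. The other is the passage to tensor powers, used by Alon [1] for nearly diagonal matrices and by Barvinok [2] to approximate convex bodies. The lower bounds use fingerprinting, which goes back to Freivalds [11]. Our contribution is to show that this kind of approximate pruning is exact when there are few competitors, and that the resulting threshold holds for every algorithm, under a standard hypothesis.

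Section 2 contains the definitions. Section 3 gives the algorithm, the length bound and the extensions to other machines. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Definitions and notations

### 2.1 Weighted and probabilistic automata

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. A *weighted automaton* $\mathcal A$ with $n$ states consists of a row vector $\mathbf S$, a column vector $\mathbf F$ and an $n\times n$ matrix $\mathbf M_a$ for each letter $a$, all rational. For $x=a_1\cdots a_t$ put $\mathbf M_x=\mathbf M_{a_1}\cdots\mathbf M_{a_t}$. The *weight* of $x$ is $f(x)=\mathbf S\mathbf M_x\mathbf F$. We write $\mathbf M_\Sigma=\sum_a\mathbf M_a$, and $|\mathcal A|$ for the size of $\mathcal A$ in bits. The alphabet is part of the input unless stated otherwise.

The automaton is a *probabilistic finite automaton* (PFA) if its entries are non-negative, $\mathbf{S1}=1$, $\mathbf M_\Sigma\mathbf 1+\mathbf F=\mathbf 1$ and $\sum_xf(x)=1$. We then write $\Pr(x)$ for $f(x)$.

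The following standard normalization, also used in the appendix of [8], lets us describe our examples with unnormalized weights.

**Lemma 1.** Let a weighted automaton have non-negative entries, with $\sum_t\mathbf M_\Sigma^t$ convergent and $W=\sum_xf(x)>0$. One can compute in polynomial time a PFA with the same number of states such that $\Pr(x)=f(x)/W$ for all $x$.

*Proof.* Let $\mathbf w=(I-\mathbf M_\Sigma)^{-1}\mathbf F$. For states with $\mathbf w_i>0$, use the entries $\mathbf S[i]\mathbf w_i/W$, $\mathbf M_a[i,j]\mathbf w_j/\mathbf w_i$ and $\mathbf F[i]/\mathbf w_i$. The other states lie on no path of positive weight; make them unreachable, with final probability 1. The normalization conditions follow from $\mathbf{Sw}=W$ and $\mathbf w=\mathbf M_\Sigma\mathbf w+\mathbf F$. The new factors telescope along each path to $1/W$. ∎

Unreachable states can also be added to reach a prescribed number of states.

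### 2.2 Complexity assumptions

The *randomized exponential time hypothesis* (rETH) states that, for some $\varepsilon>0$, no bounded-error randomized algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$. *Unique 3-SAT* is 3-SAT restricted to formulas with at most one satisfying assignment. We use two published facts.

**(H1)** If Unique 3-SAT has a randomized polynomial-time algorithm, then NP = RP [20].

**(H2)** If, for every $\varepsilon>0$, Unique 3-SAT with $N$ clauses has a randomized algorithm running in time $O(2^{\varepsilon N})$, then rETH is false.

The second fact is proved in [5] with the number of variables in place of $N$. The version above follows from the sparsification lemma [15]. That lemma rewrites a 3-CNF, in time $2^{\varepsilon\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\varepsilon\nu}$ 3-CNFs on the same variables, each with $O_\varepsilon(\nu)$ clauses. Each of these inherits the property of having at most one solution.

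### 2.3 The problem

Let $p^*=\max_x\Pr(x)$. A *consensus string* is a string of probability $p^*$.

**Definition 1.** For $R>1$, a string $x$ is an *$R$-contender* if $\Pr(x)>p^*/R$. A PFA has *margin $R$* if it has exactly one $R$-contender.

Consensus strings count as contenders. Since probabilities sum to 1, there are fewer than $R/p^*$ contenders, and there can be far fewer. Take a chain of $n$ states in which every step emits $a$ with probability $1/2$, and each of $n$ other letters with probability $1/(2n)$. This PFA has margin $n$, while $p^*=2^{1-n}$.

**Name:** Consensus string with few contenders (CFC)
**Instance:** A PFA $\mathcal A$, a number $R\ge2$ with $R^2$ rational, and an integer $K$, such that $\mathcal A$ has at most $K$ $R$-contenders
**Question:** Find a consensus string of $\mathcal A$.

No bound on the length or the probability of the answer is given.

## 3 Solving the problem when there are few contenders

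The algorithm is a beam search. Whenever it discards a prefix, it keeps prefixes that do nearly as well on *every* continuation. Discarding a prefix of the consensus string would therefore imply that there are too many contenders.

### 3.1 Choosing the vectors to keep

The next lemma is a form of the local search analysis in [3, 18]. We include a proof with the constants that we need.

**Lemma 2.** Let $(v_c)_{c\in C}$ be a finite family in $\mathbb Q^D$ and let $m\ge4D$ be an integer. One can compute in polynomial time a set $B\subseteq C$ of size $\min(m,|C|)$ such that, for every $c\in C\setminus B$ and every linear form $\varphi$,
$$\varphi(v_c)^2\le\frac{2D}{m}\sum_{s\in B}\varphi(v_s)^2.\tag{1}$$

*Proof.* We may assume that $|C|>m$ and that the vectors span a space of dimension $d\ge1$. Project onto $d$ coordinates that are independent on this space, and clear denominators. We may then assume that the vectors lie in $\mathbb Z^d$ and span $\mathbb R^d$. Let $H$ be the largest absolute value of an entry.

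Start with any $B$ of size $m$ that contains a basis, and let $G=\sum_{s\in B}v_sv_s^{\mathsf T}$. Suppose some $c\notin B$ has $\tau=v_c^{\mathsf T}G^{-1}v_c>2d/m$. Adding $c$ gives a matrix $G'$ with $\det G'=(1+\tau)\det G$. The $m+1$ numbers $v_s^{\mathsf T}G'^{-1}v_s$, for $s\in B\cup\{c\}$, sum to $\operatorname{tr}(G'^{-1}G')=d$. So one of them is at most $d/m$, and removing the corresponding element multiplies the determinant by at least $1-d/m$. The exchange multiplies $\det G$ by at least
$$\Bigl(1+\frac{2d}m\Bigr)\Bigl(1-\frac dm\Bigr)\ge1+\frac d{2m}.$$

The determinant is always a positive integer, and is at most $(mH^2)^d$ by Hadamard's inequality. Hence after $O(m\log(mH))$ exchanges no such $c$ remains. For $\varphi(v)=y^{\mathsf T}v$ and $c\notin B$, the Cauchy–Schwarz inequality then gives
$$\varphi(v_c)^2\le(v_c^{\mathsf T}G^{-1}v_c)(y^{\mathsf T}Gy)\le\frac{2d}{m}\sum_{s\in B}\varphi(v_s)^2.\qquad∎$$

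### 3.2 The consensus string is never discarded

Given an instance of CFC, let $k\ge1$ be the least integer such that
$$D:=\binom{n+k-1}{k}\le\frac{R^{2k}}4,\qquad\text{and put } m=4DK.\tag{2}$$

**Property 1.** Such a $k$ exists, with $k\le n+3$ and $m\le64\,n^3K\,R^{8n/R^2}$. If $R\ge2\sqrt n$, then $k=1$ and $m=4nK$.

*Proof.* The case $R\ge2\sqrt n$ is immediate, so let $R<2\sqrt n$. The binomial coefficient in (2) is the coefficient of $\xi^k$ in $(1-\xi)^{-n}$. Also $1-\xi\ge4^{-\xi}$ on $[0,1/2]$. Taking $\xi=2/R^2$ gives
$$\binom{n+k-1}{k}\le\xi^{-k}4^{\xi n}=R^{2k}\,2^{4n/R^2-k}.$$
Thus $k=\lceil4n/R^2\rceil+2$ satisfies (2). For the least $k$ we get $m\le KR^{2k}\le KR^{8n/R^2+6}$, and $R^6\le64n^3$. ∎

For a string $u$, let $v_u\in\mathbb Q^D$ list the monomials of degree $k$ in the entries of the forward vector $\mathbf{SM}_u$. For a finite set $C$ of strings, let $\mathrm{Select}(C)$ be the subset that Lemma 2 computes from these vectors.

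**Lemma 3.** For every finite set $C$ of strings, every prefix of a consensus string that belongs to $C$ also belongs to $\mathrm{Select}(C)$.

*Proof.* Let $uz$ be a consensus string, and suppose that $u\in C\setminus B$, where $B=\mathrm{Select}(C)$. Expanding $\bigl((\mathbf{SM}_s)(\mathbf M_z\mathbf F)\bigr)^k$ shows that there is a linear form $\varphi$ with $\varphi(v_s)=\Pr(sz)^k$ for all strings $s$.

The $m$ strings $sz$, for $s\in B$, are distinct from each other and from $uz$. So at most $K-1$ of them are contenders. These have probability at most $p^*$, and the others at most $p^*/R$. Dividing (1) by $(p^*)^{2k}$ and using (2), we obtain
$$1\le\frac{2D}m\Bigl(K-1+\frac m{R^{2k}}\Bigr)\le\frac{K-1}{2K}+\frac12<1,$$
a contradiction. ∎

### 3.3 The algorithm

```
Data:   an instance (A, R, K) of CFC
Result: a consensus string of A
begin
    compute k and m from (2);
    B = {λ};  best = λ;
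    repeat m − 1 times
        B = Select({ua : u ∈ B, a ∈ Σ});
        foreach u ∈ B do
            if Pr(u) > Pr(best) then best = u;
    return best
```
**Algorithm 1.** Solving CFC.

**Theorem 1.** Let $R\ge2$, and let $\mathcal A$ be a PFA with $n$ states and at most $K$ $R$-contenders. Every consensus string has length less than $m\le64n^3KR^{8n/R^2}$. Algorithm 1 finds one in time polynomial in $|\mathcal A|$ and $m$.

*Proof.* Let $w$ be a consensus string. Apply Lemma 3 to the set of all $|w|+1$ prefixes of $w$. None is discarded, so $|w|+1\le m$.

By Lemma 3 and induction, for each $t\le|w|$ the prefix of $w$ of length $t$ lies in $B$ after round $t$. So the algorithm examines $w$ and returns a string of probability $p^*$.

There are fewer than $m$ rounds, each with at most $m|\Sigma|$ vectors of dimension $D\le m$. The strings have length less than $m$ and $k\le n+3$, so all entries have polynomially many bits. ∎

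**Corollary 1.**

1. If at most $K$ strings are $2\sqrt n$-contenders, then consensus strings have length less than $4nK$. Given $K$, one can be found in time polynomial in $|\mathcal A|$ and $K$.
2. For each fixed $\varepsilon>0$, the consensus string of a PFA with margin $\max(2,\varepsilon\sqrt n)$ has polynomial length and can be found in polynomial time.

The first item implies the pseudo-polynomial result of [8], although with a larger polynomial. To decide whether $p^*>p$, run the algorithm with $R=2\sqrt n$ and $K=\lceil2\sqrt n/p\rceil$, and compare the probability of its output with $p$. If $p^*>p$ then this $K$ is valid, and otherwise no string passes the comparison.

For $K=1$, the length bound is essentially Alon's rank bound [1], applied to the matrix indexed by the prefixes and suffixes of the consensus string.

### 3.4 Other machines

*Signed weights.* Lemma 3 involves only even powers of the weights. Theorem 1 therefore holds for maximizing $|f|$ in any weighted automaton for which this maximum exists and is positive, with contenders defined from $|f|$. Applied to the difference of two inequivalent PFA, it computes their $L_\infty$ distance when few strings come close to attaining it.

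*Transducers.* The translations of a given input form a PFA [8, Appendix], to which Theorem 1 applies. More is true for a transducer with $n$ states that writes one letter for each letter read, and for the most probable labelling of a hidden Markov model. On a fixed input of length $b$, the output $y_1\cdots y_b$ has weight $\mathbf S\mathbf M^{(1)}_{y_1}\cdots\mathbf M^{(b)}_{y_b}\mathbf F$, with matrices of order $n$. The proof of Lemma 3 is unchanged when all the strings in $C$ have the same length. So after $b$ rounds the beam contains the best output. A margin of $2\sqrt n$ thus suffices, *whatever the length of the input*.

*Grammars.* For probabilistic context-free grammars we prune factors instead of prefixes.

**Theorem 2.** Let $\mathcal G$ be a probabilistic context-free grammar in Chomsky normal form with $n$ non-terminals. Let $p>0$ be the largest probability of a string of length between 1 and $b$. Suppose at most $K$ such strings have probability greater than $p/(2b^2\sqrt n)$. Given $b$ and $K$, one of probability $p$ can be found in time polynomial in $|\mathcal G|$, $b$ and $K$.

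*Proof.* Let $v_u\in\mathbb Q^n$ be the vector of inside probabilities of $u$, and define Select from these vectors with $D=n$ and $m=4nb^4K$. Compute
$$B_1=\mathrm{Select}(\Sigma),\qquad B_t=\mathrm{Select}\Bigl(\bigcup_{0<j<t}B_jB_{t-j}\Bigr)\quad(2\le t\le b),$$
and return the most probable string in these sets. This takes polynomial time.

Let $w$ be a string of length between 1 and $b$ with probability $p$. Consider an interval of its positions, corresponding to a factorization $w=yuz$. A parse tree has at most one non-terminal node spanning this interval. For $|s|=|u|$, the total probability of the parses of $ysz$ that have such a node is therefore $\varphi(v_s)$. Here $\varphi$ is the linear form whose coefficients are the outside probabilities of $(y,z)$. In particular $0\le\varphi(v_s)\le\Pr(ysz)$.

Call the interval *light* if $\varphi(v_u)<p/b^2$. There are at most $b^2$ intervals, so some parse tree of $w$ has no node with a light interval. We show, from the leaves up, that the yield $u$ of each node of this tree lies in $B_{|u|}$. By induction $u$ is among the candidates. If it were discarded, (1) would give
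$$\frac{p^2}{b^4}\le\frac{2n}m\Bigl((K-1)p^2+\frac{mp^2}{4b^4n}\Bigr)<\frac{p^2}{b^4}.$$
Hence $w\in B_{|w|}$. ∎

## 4 Can the margin be smaller?

Our reductions share an encoding. Let $\Phi$ be a 3-CNF with $N\ge2$ clauses, divided into $\ell$ groups of at most $g$ clauses. A *letter* is a pair $(i,\sigma)$, where $\sigma$ assigns 0 or 1 to each variable occurring in group $i$ and satisfies that group. Thus $|\Sigma|\le\ell8^g$.

A string is *ordered* if it has the form $(1,\sigma_1)\cdots(\ell,\sigma_\ell)$. It is *valid* if, in addition, the $\sigma_i$ agree on shared variables. Valid strings correspond bijectively to satisfying assignments.

We build automata in which the valid string, if there is one, has much the largest weight, and normalize them by Lemma 1. If $\Sigma$ is empty or the total weight is zero, then $\Phi$ is unsatisfiable. Otherwise, an algorithm for the consensus string decides $\Phi$: run it for its allotted time and test whether its output is valid.

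### 4.1 The square root is necessary

**Lemma 4.** For every prime $q\ge8^g$ there is an acyclic weighted automaton with $(\ell+1)q^2$ states and entries in $\{0,1\}$, in which valid strings have weight $q$ and all other strings have weight at most $\ell^2$. It can be built in time polynomial in $N$, $\ell$ and $q$.

*Proof.* Give the pairs $i<j$ of groups distinct exponents $e(i,j)\in\{0,\dots,\ell^2-1\}$. For an assignment $\sigma$ of group $i$ or $j$, let $\sigma^{ij}$ be its restriction to the variables common to both groups. Read it as a binary integer, and hence as an element of $\mathbb F_q$. To the letter $a=(i,\sigma)$ attach the polynomial
$$P_a(Y)=\sum_{j>i}\sigma^{ij}Y^{e(i,j)}-\sum_{j<i}\sigma^{ji}Y^{e(j,i)}.$$
Along an ordered string these polynomials sum to $\sum_{i<j}(\sigma_i^{ij}-\sigma_j^{ij})Y^{e(i,j)}$. This sum is zero if the string is valid. Otherwise it is non-zero and has at most $\ell^2$ roots.

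The states are the triples $(i,r,y)$ with $0\le i\le\ell$ and $r,y\in\mathbb F_q$. The states $(0,r,0)$ are initial and the states $(\ell,r,0)$ are final. The letter $a=(i,\sigma)$ leads from $(i-1,r,y)$ to $(i,r,y+P_a(r))$. A string that is not ordered has weight 0. The weight of an ordered string is the number of points of $\mathbb F_q$ at which its polynomial vanishes. ∎

**Theorem 3.**

1. Let $2\le R(n)=o(\sqrt n)$. Under rETH, no randomized polynomial-time algorithm finds the consensus string of every $n$-state PFA with margin $R(n)$.
2. Let $0<\varepsilon<1/2$. Unless NP = RP, the same holds for margin $n^{1/2-\varepsilon}$ over a two-letter alphabet.

Both statements hold even for acyclic automata.

*Proof.* (1) Suppose there is such an algorithm. Fix $\ell\ge2$. Given an instance of Unique 3-SAT, take $g=\lceil N/\ell\rceil$ and a prime $q\in[8^g,2\cdot8^g]$. If $\Phi$ is satisfiable, Lemma 4 gives a PFA with $n=(\ell+1)q^2$ states and margin
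$$\frac q{\ell^2}=\frac{\sqrt n}{\ell^2\sqrt{\ell+1}},$$
which exceeds $R(n)$ for large $N$. For large $N$, building this PFA and running the algorithm takes time at most $2^{cN/\ell}$, where $c$ does not depend on $\ell$. As $\ell$ is arbitrary, (H2) applies.

(2) Take $\ell=N$, $g=1$ and a prime $q\ge(6N^3)^{1/(2\varepsilon)}$ bounded by a polynomial in $N$. Encode the letters by binary strings of length $\lceil\log_28N\rceil$, and replace the transitions leaving each state by a binary tree. This gives $n\le16N(N+1)q^2\le36N^2q^2$ states. If $\Phi$ is satisfiable, the margin is
$$q/N^2\ge6Nq^{1-2\varepsilon}\ge n^{1/2-\varepsilon}.$$
Now (H1) applies. ∎

### 4.2 The running time below the threshold

Lemma 4 uses a separate layer of states for each position in the string, which is too costly to match the exponent $n/R^2$ of Theorem 1. We now let different runs use the same states at different times. A state then no longer determines the position, so the order of the letters must also be checked by the fingerprint.

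**Lemma 5.** There is a constant $c$ with the following property. Given an instance $\Phi$ of Unique 3-SAT and an integer $R\ge2$, a randomized algorithm builds an acyclic PFA with at most $cR^2N$ states, in time polynomial in $N$ and $R$. If $\Phi$ is satisfiable, then with probability at least $6/7$ this PFA has margin $R$ and its consensus string is the valid string.

*Proof.* Take $g=\lceil\log_2N\rceil$ and $\ell=\lceil N/g\rceil$, so that $|\Sigma|\le8N^4$. Put
$$T=\ell\lceil\log_2(|\Sigma|+1)\rceil+3,\qquad s=3RT,\qquad q=18R,\qquad\theta=\frac\ell{\ell+1}.$$
Then $\ell\le T=O(N)$ and $1/3<\theta^\ell\le1/2$.

*The automaton.* A *constraint* is a triple $e=(\xi,i,i')$, where $i<i'$ and the variable $\xi$ occurs in groups $i$ and $i'$. Define $\kappa_e(i,\sigma)=\sigma(\xi)$ and $\kappa_e(i',\sigma)=-\sigma(\xi)$, and let $\kappa_e$ vanish on all other letters. Choose independent uniform elements of $\mathbb Z_q$:

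- $h_i(t)$, for $0\le i\le\ell$ and $0\le t<s+\ell$;
- $\gamma_e(r)$, for each constraint $e$ and $0\le r<s$.

Set $\gamma_e(r)=0$ for other values of $r$.

The states are the pairs $(t,y)$ with $0\le t<s+\ell$ and $y\in\mathbb Z_q$. There are $(s+\ell)q\le72R^2T$ of them. The states $(r,h_0(r))$ with $r<s$ have initial weight 1, and the states $(t,h_\ell(t))$ have final weight 1. For $t<s+\ell-1$, the letter $a=(i,\sigma)$ leads with weight $\theta$ from $(t,y)$ to
$$\Bigl(t+1,\;y+h_i(t+1)-h_{i-1}(t)+\sum_e\kappa_e(a)\gamma_e(t-i+1)\Bigr).$$
Thus $f(x)=\theta^{|x|}X(x)$, where $X(x)$ counts the starting points $r$ from which $x$ is accepted.

*A fixed string.* Let $x$ have length $L$ and group indices $i_1,\dots,i_L$. Put $i_0=0$ and $i_{L+1}=\ell+1$. The run from $r$ exists when $r+L<s+\ell$. It accepts exactly when $Z_r=0$, where
$$Z_r=\sum_{j=0}^{L}\bigl(h_{i_j}(r+j)-h_{i_{j+1}-1}(r+j)\bigr)+\Gamma_r$$
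and $\Gamma_r$ collects the terms involving the $\gamma_e$. There are three cases.

- *The string is valid.* All $s$ runs exist and all brackets vanish. Moreover $\Gamma_r=\sum_{e=(\xi,i,i')}(\sigma_i(\xi)-\sigma_{i'}(\xi))\gamma_e(r)=0$. So $X(x)=s$.
- *The string is ordered but not valid.* The brackets vanish, and the same formula for $\Gamma_r$ has some coefficient equal to $\pm1$. So the $Z_r$ are independent and uniform.
- *The string is not ordered.* Let $j$ be the last index with $i_{j+1}\ne i_j+1$. The brackets after the $j$th vanish. The variable $h_{i_j}(r+j)$ has coefficient 1 in $Z_r$, and does not occur in $Z_{r'}$ for $r'<r$. So again the $Z_r$, for the runs that exist, are independent and uniform.

For a string $x$ that is not valid and an integer $d\ge1$, the probability that $X(x)\ge dT$ is therefore at most
$$\binom s{dT}q^{-dT}\le\Bigl(\frac{3s}{dTq}\Bigr)^{dT}\le2^{-dT}.$$

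*All strings.* There are at most $(|\Sigma|+1)^{d\ell}\le2^{d(T-3)}$ strings with $(d-1)\ell\le|x|<d\ell$. Outside an event of probability at most $\sum_{d\ge1}8^{-d}=1/7$, each of these that is not valid has $X(x)<dT$, for every $d$. It then has weight at most $2^{1-d}dT\le T$. The valid string has weight $s\theta^\ell>RT$. ∎

**Theorem 4.** Let $R(n)\ge2$ be a non-decreasing integer function, computable in time polynomial in $n$, with $R(n)=o(\sqrt{n/\log n})$. Under rETH, no randomized algorithm finds the consensus string of every $n$-state PFA with margin $R(n)$ in time $2^{o(n/R(n)^2)}|\mathcal A|^{O(1)}$.

*Proof.* Given an instance of Unique 3-SAT, let $n$ be the least positive integer with $n\ge cR(n)^2N$. By minimality and monotonicity, $n/R(n)^2\le cN+1$. The hypothesis on $R$ then gives $\log n=o(N)$. Apply Lemma 5 with $R=R(n)$ and pad the automaton to $n$ states. The construction and the supposed algorithm together take time $2^{o(N)}$, so (H2) applies. ∎

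Algorithm 1 takes time $2^{O(n\log R/R^2)}|\mathcal A|^{O(1)}$ on these instances. The two exponents differ by a factor $O(\log R)$, and have the same order for each constant margin $R\ge2$.

### 4.3 The margin has to be promised

Algorithm 1 is told $K$ and does not check it. One might hope for an algorithm that is always correct, and is fast whenever the margin happens to be large.

**Proposition 1.** Unless P = NP, no deterministic algorithm both finds a consensus string of every PFA and runs in polynomial time on those with margin $\sqrt n$.

*Proof.* Apply Lemma 4 to an arbitrary 3-CNF, with $\ell=N$, $g=1$ and a prime $q\in[2N^2,4N^2]$. Concatenate $N$ copies of the automaton. The largest weight is $q^N$ if $\Phi$ is satisfiable, and at most $(q/2)^N$ otherwise. Add a separate path that generates a new letter $\#$ with weight $q^N/2$.

If $\Phi$ is satisfiable, $\#$ is not a consensus string. Otherwise $\#$ wins with margin $2^{N-1}$, which exceeds $\sqrt n$ for large $N$. So $\Phi$ is unsatisfiable exactly when the algorithm returns $\#$ within its polynomial time bound. ∎

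### 4.4 A clear winner can still be long

In the construction of [8, Section 4.4], a string accepted by all the prime cycles but one is almost as probable as the winner. Long consensus strings also exist with large margins. The following variant uses the idea of Freivalds's small probabilistic acceptors for a single string [12].

**Theorem 5.** For all large $n$ and all $R$ with $2\le R\le\frac14\sqrt{n/\ln n}$, there is a one-letter PFA with $n$ states and margin $R$ whose consensus string has length at least $\exp\bigl(\sqrt{n\ln n}/(13R)\bigr)$.

*Proof.* Let $X=\lfloor\sqrt{n\ln n}/3\rfloor$ and let $\psi_1,\dots,\psi_z$ be the primes in $(X,2X]$. By the prime number theorem, $z\sim X/\ln X\sim\frac23\sqrt{n/\ln n}$. For large $n$ we thus have $\sum_i\psi_i\le2Xz\le n$ and $t:=\lfloor z/(2R)\rfloor\ge1$. Put $L=X^t$. Since $t\ge z/(4R)$, we have $\ln L\ge\sqrt{n\ln n}/(13R)$ for large $n$.

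Take disjoint cycles of lengths $\psi_1,\dots,\psi_z$, with all transitions of weight $\theta=1-1/(2L)$. Each cycle has one initial state, and one final state $L$ steps further on, both of weight 1. Then
$$f(a^j)=\theta^j\cdot|\{i:\psi_i\text{ divides }j-L\}|,\qquad f(a^L)=z\theta^L.$$
For $j\ne L$, at most $\log_X|j-L|$ of the primes divide $j-L$.

- If $j<L$, then $f(a^j)\le t\le2t\theta^L$, because $\theta^L\ge1/2$.
- If $j=(1+y)L$ with $y>0$, then $f(a^j)\le(t+y)e^{-y/2}\theta^L\le2t\theta^L$.

As $2t\le z/R$, Lemma 1 gives a PFA with margin $R$ and consensus string $a^L$. ∎

The length can therefore be superpolynomial when $R=o(\sqrt{n/\log n})$, whereas it is less than $4n$ when $R\ge2\sqrt n$.

## 5 Conclusion

The following has been established for PFA with $n$ states.

1. The consensus string can be computed in time polynomial in the size of the automaton and in a given bound on the number of strings within a factor $2\sqrt n$ of it. Its probability plays no role.
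2. A margin of $\Omega(\sqrt n)$ gives polynomial time, and under rETH no margin of $o(\sqrt n)$ does.
3. For margins $2\le R=o(\sqrt{n/\log n})$, the best exponent of the running time lies, under rETH, between $n/R^2$ and $n\log R/R^2$, up to constants.
4. The margin that forces the consensus string to have polynomial length is also $\sqrt n$, up to a factor $O(\sqrt{\log n})$.

Several questions remain. The factor $\log R$ in the third item may or may not be necessary. Our sharpest lower bounds use growing alphabets, and over two letters we only reach margin $n^{1/2-\varepsilon}$. For small margins, Theorems 1 and 5 leave a roughly quadratic gap in the logarithm of the greatest possible length. Finally, we have run no experiments, and it would be useful to know how many contenders occur in translation and sequence labelling.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, **18**, 3–15, 2009.

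[2] A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993, 2012.

[3] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

[4] Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, **21**, 643–660, 2012.

[5] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences*, **74**, 386–393, 2008.

[6] F. Casacuberta and C. de la Higuera. Computational complexity of problems on probabilistic grammars and transducers. In *Proceedings of ICGI*, pp. 15–24, 2000.

[7] A. Chertkov, G. Ryzhakov, G. Novikov, and I. Oseledets. Optimization of functions given in the tensor train format. arXiv:2209.14808, 2022.

[8] C. de la Higuera and J. Oncina. The most probable string: an algorithmic study. *Journal of Logic and Computation*, doi:10.1093/logcom/exs049, 2013.

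[9] C. de la Higuera and J. Oncina. Computing the most probable string with a probabilistic finite state machine. In *Proceedings of FSMNLP*, pp. 1–8, 2013.

[10] M. Dymetman. A convexity-based generalization of Viterbi for non-deterministic weighted automata. In *Proceedings of FSMNLP*, pp. 25–29, 2013.

[11] R. Freivalds. Probabilistic machines can use less running time. In *Proceedings of the IFIP Congress*, pp. 839–842, 1977.

[12] R. Freivalds. On the growth of the number of states in result of determinization of probabilistic finite automata (in Russian). *Avtomatika i Vychislitel'naya Tekhnika*, no. 3, 39–42, 1982.

[13] K. Gorman and C. Allauzen. A* shortest string decoding for non-idempotent semirings. In *Proceedings of EACL*, pp. 732–739, 2024.

[14] E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *Journal of Machine Learning Research*, **17**, 2016.

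[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, **63**, 512–530, 2001.

[16] A. Krogh. Two methods for improving performance of an HMM and their application for gene finding. In *Proceedings of ISMB*, pp. 179–186, 1997.

[17] R. B. Lyngsø and C. N. S. Pedersen. The consensus string problem and the complexity of comparing hidden Markov models. *Journal of Computer and System Sciences*, **65**, 545–569, 2002.

[18] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *Proceedings of COLT*, 2019.

[19] K. Sozykin, A. Chertkov, R. Schutski, A.-H. Phan, A. Cichocki, and I. Oseledets. TTOpt: a maximum volume quantized tensor train-based optimization and its application to reinforcement learning. In *Proceedings of NeurIPS*, 2022.

[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, **47**, 85–93, 1986.
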